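# The Safe Fraction of a Box at High Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of a box can be kept safe for a chain of $r$ integrators with a symmetric bound on every state and no bound on the input. For $r=2$, constraint lifting keeps the whole open box invariant. For $r\ge3$ no controller does, and we estimate the largest achievable volume fraction $\rho$ from both sides. For every order and all bounds, $\log(1/\rho)$ is within absolute constant factors of an explicit expression in the bounds. For log-convex bounds, it equals a sum over pairs of levels up to an error $O(r\log r)$. For equal bounds,
$$\rho=\exp\Big(-\frac{7\zeta(3)}{8\pi^2}\,r^2+O(r)\Big).$$
The upper bounds on $\rho$ hold for every input signal, and the lower bounds are approached by exponentially stabilizing static feedback. The proofs combine a time-reversal inequality with logarithmic potential theory in the left half-plane.

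## I. Introduction

A safety-enforcing controller is usually certified on a subset of the set that the user declares safe. Part of this loss is caused by the design and part by the plant. Portella Delgado and Goel [1] showed that, for a class of two-level systems with unrestricted input, nothing need be lost: their constraint-lifting controller keeps the whole open box of admissible positions and velocities invariant. They also state that the framework extends recursively to higher relative degree.

If every state is bounded, whole-box invariance does not survive that extension, because bounded acceleration implies a positive braking distance. This familiar obstruction leaves a quantitative question: *at relative degree $r$, what fraction of the box can the best controller keep safe?* The answer limits every extension of [1] that covers integrator chains, and it applies equally to barrier functions and predictive control.

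The closest earlier work concerns the shape of the maximal safe set. Doeser, Nilsson, Ames, and Murray [2] characterize invariant sets of integrator chains through roots of polynomials, with analytical expressions up to order four. Wang et al. [3] study time-optimal trajectories under the same constraints. Korda, Henrion, and Jones [4] give semidefinite programs whose values converge to the volume of the maximal controlled invariant set of a fixed system. Mestres et al. [5] characterize the linear gains that satisfy high-order barrier conditions globally. These results do not give the volume as a function of the order.

Results for growing order are available for related problems. Haddad and Halder [6] compute the volume of integrator reach sets, with an input bound but no state constraints. Kalyabin [7] finds the exponential rates of the extreme costs of prescribed initial derivatives on a half-line, in an $L^2$ norm involving only the function and its highest derivative. To our knowledge, the volume under uniform bounds on all derivatives has not been determined.

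This paper makes three contributions. They are expressed through a pair sum $\mathcal E$ over the ratios of consecutive bounds and a defect $\Delta$ that vanishes for log-convex bounds, both defined in (4).

- First, $\log(1/\rho)=\mathcal E+O(r\log r)$ for log-convex bounds. For other bounds, it lies between $\mathcal E+\Delta/2$ and $\mathcal E+\Delta$ up to the same error (Theorem 1).
- Second, $\log(1/\rho)$ is within absolute constant factors of $\mathcal E+\Delta$ for all bounds and all $r$, with no additive error (Theorem 2).
- Third, for equal or geometric bounds, $\log(1/\rho)=\frac{7\zeta(3)}{8\pi^2}r^2+O(r)$ (Theorem 3).

The method adapts the classical tools of weighted Fekete points and balayage [8]. Other borrowed arguments are credited where they are used.

Section II formulates the problem. Section III constructs large safe sets and controllers for them. Section IV proves the converse bounds and the two general theorems. Section V treats equal bounds, and Section VI concludes.

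## II. Problem Formulation and Preliminaries

### A. Notation

Throughout, $r=n+1\ge2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The *jet* of a function $y$ is $(y(0),\dots,y^{(n)}(0))$. A triangular matrix with unit diagonal is called *unipotent*; it preserves volume.

We use two consequences of the Brunn–Minkowski inequality for bounded, origin-symmetric convex sets.

- **(B1)** If $\mathcal C\subset\{|x_k|\le a\}$ and $0<\lambda\le1$, then $\mathcal C\cap\{|x_k|\le\lambda a\}$ has volume at least $\lambda\operatorname{vol}\mathcal C$.
- **(B2)** The volume of $\mathcal C\cap(z+\mathcal C')$ is largest at $z=0$.

### B. System Description

Consider the system
$$\dot x_k=x_{k+1}\quad(0\le k<n),\qquad \dot x_n=f(x)+g(x)u, \tag{1}$$
with scalar states and the safe set
$$\mathcal S=\{x\in\mathbb R^r:|x_k|<M_k,\ 0\le k\le n\},\qquad M_k>0.$$

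**Assumption 1.** The functions $f$ and $g$ are continuous on $\mathcal S$, $g$ does not vanish there, and $u$ may be any locally integrable signal.

With $w=f+gu$, system (1) becomes the integrator chain $\dot x=Ax+bw$. Call $y\in C^n[0,\infty)$ *safe* if $y^{(n)}$ is locally absolutely continuous and $|y^{(k)}(t)|<M_k$ for all $k\le n$ and $t\ge0$. The set $\mathcal K=\mathcal K(M_0,\dots,M_n)$ of jets of safe functions consists of the states that some input keeps in $\mathcal S$ forever. It is convex and symmetric. Define the *safe fraction* and the *loss* by
$$\rho=\frac{\operatorname{vol}\mathcal K}{\operatorname{vol}\mathcal S},\qquad L=\log\frac1\rho .$$

**Remark 1.** If the $x_k$ are vectors with componentwise bounds, as in [1], and $g$ is an invertible matrix, then $\mathcal K$ is a product over components and the losses add.

Let $\hat{\mathcal K}\subset\mathbb R^n$ be the set of vectors $(y(0),\dots,y^{(n-1)}(0))$ such that $y^{(n-1)}$ is Lipschitz and $|y^{(k)}|\le M_k$ almost everywhere on $[0,\infty)$ for all $k\le n$. This is the maximal safe set when $x_n$ is regarded as a bounded input.

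**Proposition II.1.** *We have $\operatorname{vol}\mathcal K=2M_n\operatorname{vol}\hat{\mathcal K}$. Moreover, for $0<k<n$,*
$$L(M_0,\dots,M_n)\ge L(M_0,\dots,M_k)+L(M_k,\dots,M_n). \tag{2}$$

*Proof.* Clearly $\mathcal K\subset\hat{\mathcal K}\times[-M_n,M_n]$. Take $x$ in this product and a corresponding $y$, and extend $y$ to $t<0$ by $\sum_{j\le n}x_jt^j/j!$. Convolve it with a smooth probability density supported in $[0,\eta]$, and multiply by $\theta\in(0,1)$. For small $\eta$ the result is safe, and its jet tends to $\theta x$ as $\eta\to0$. Thus the convex set $\mathcal K$ is dense in the product and has the same volume.

Inequality (2) then follows from $\mathcal K\subset\hat{\mathcal K}(M_0,\dots,M_k)\times\mathcal K(M_k,\dots,M_n)$. ∎

### C. Illustrative Triple-Integrator Example

For $r=2$, we have $\hat{\mathcal K}=[-M_0,M_0]$ and $\rho=1$, in agreement with [1]. For $r=3$, maximal braking shows that $\hat{\mathcal K}$ is the part of the closed rectangle on which $\big|x_0+x_1|x_1|/(2M_2)\big|\le M_0$. With $\varepsilon_k=M_k^2/(M_{k-1}M_{k+1})$, this gives
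$$\rho=\int_0^1\Big(1-\frac{\varepsilon_1z^2}{4}\Big)_+dz=\begin{cases}1-\varepsilon_1/12,&\varepsilon_1\le4,\\ 4/(3\sqrt{\varepsilon_1}),&\varepsilon_1\ge4.\end{cases}$$
Hence $L\ge\min(\varepsilon_1,4)/12$. For general $r$, apply (2) to the triples centered at odd indices, and then to those centered at even indices. This yields
$$L\ge\frac1{12}\max_k\min(\varepsilon_k,4),\qquad L\ge\frac1{24}\sum_{k=1}^{n-1}\min(\varepsilon_k,4). \tag{3}$$
In particular, $\rho=1$ only if $r=2$. The bounds (3) grow at most linearly in $r$, because they ignore interactions between distant levels.

### D. Bandwidths and Associated Functions

Let $(m_k)$ be the largest log-convex sequence with $m_k\le M_k$. The *bandwidths* $\omega_k=m_k/m_{k-1}$, $1\le k\le n$, are nondecreasing.

**Definition II.1.** For $0\le t\le1$, let
$$\kappa(t)=\frac2{\pi^2}\sum_{l\ge1\text{ odd}}\frac{t^l}{l^3}.$$
The *energy* and the *defect* of the box are
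$$\mathcal E=\sum_{1\le j<k\le n}\kappa\Big(\frac{\omega_j}{\omega_k}\Big),\qquad \Delta=\sum_{k=0}^n\log\frac{M_k}{m_k}. \tag{4}$$

Note that $2t/\pi^2\le\kappa(t)\le\kappa(1)t$, and that $\kappa(1)=2\gamma$, where
$$\gamma=\frac{7\zeta(3)}{8\pi^2}=0.1065\ldots$$

For $s\in\mathbb C$, define
$$W(s)=\max_k\frac{|s|^k}{M_k}=\max_k\frac{|s|^k}{m_k}=\frac1{m_n}\prod_{k=1}^n\max(|s|,\omega_k).$$
The two maxima agree because the second is attained at a vertex of the graph of $\log m_k$, where $m_k=M_k$. Let
$$v(s)=\frac{(1,s,\dots,s^n)^{\rm T}}{W(s)},$$
so that $|v_k(s)|\le m_k$. By the Vandermonde formula,
$$D(s_0,\dots,s_n):=\big|\det[v(s_0)\ \cdots\ v(s_n)]\big|=\frac{\prod_{j<k}|s_j-s_k|}{\prod_jW(s_j)}.$$
We also use the identity
$$r\log m_n-\sum_{k=1}^nk\log\omega_k=\sum_{k=0}^n\log m_k. \tag{5}$$

Let $\theta$ be uniform on $[0,2\pi)$, and let $Y$ be an independent standard Cauchy variable. Set
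$$T=i(\sin\theta+Y|\cos\theta|),\qquad Z=\begin{cases}e^{i\theta},&\cos\theta\le0,\\ T,&\cos\theta>0.\end{cases}$$
Their laws are the balayages of the uniform measure on the unit circle onto the imaginary axis and onto the closed left half-plane, respectively. The following facts are proved in Appendix A.

**Proposition II.2.** *Let $0<\omega\le\omega'$.*

1. *If $\operatorname{Re}s\le0$, then $\mathbb E\log|s-\omega Z|=\log\max(|s|,\omega)$. If $\operatorname{Re}s=0$, the same holds for $T$.*
2. *$\mathbb E\log\max(\omega|Z|,\omega')=\log\omega'+\kappa(\omega/\omega')$. The same holds for $T$ with $2\kappa$ in place of $\kappa$.*
3. *The variable $X=\log|T|$ satisfies $\mathbb E|X|^{-1/2}<3$, and $\mathbb P(|T|>a)\le1/a$ for $a\ge1$. For every $s$, $\mathbb E|T/(s-T)|^{1/2}\le4$.*

## III. Controller Synthesis

### A. Superposition of Stable Modes

**Proposition III.1.** *There exist $s_0,\dots,s_n$ with negative real parts such that $D(s_0,\dots,s_n)\ge2^{-r}e^{-\mathcal E}\prod_km_k$.*

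*Proof.* Take $s_0=0$ and $s_k=\omega_kZ_k$, where the $Z_k$ are independent copies of $Z$. Then
$$\log D=\sum_{1\le j<k\le n}\log|s_j-s_k|+\sum_{k=1}^n\log|s_k|-\sum_{j=0}^n\sum_{k=1}^n\log\max(|s_j|,\omega_k)+r\log m_n .$$
By Proposition II.2(1), $\mathbb E\log|s_k|=\log\omega_k$, which cancels the terms with $j=0$ in the double sum. For $1\le j<k$, conditioning on $s_k$ gives
$$\mathbb E\log|s_j-s_k|=\mathbb E\log\max(|s_k|,\omega_j).$$
This cancels the terms whose first index exceeds the second. By Proposition II.2(2) and (5),
$$\mathbb E\log D=r\log m_n-\sum_{1\le j\le k\le n}\big(\log\omega_k+\kappa(\omega_j/\omega_k)\big)=\sum_k\log m_k-\mathcal E-n\kappa(1).$$
Some realization is at least as large as the mean. Since $n\kappa(1)<r\log2$ and $D$ is continuous, its points can be moved into the open left half-plane. ∎

The next step turns these modes into an invariant ellipsoid, using the standard change of variables for state feedback [9].

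**Proposition III.2.** *There is a stabilizing linear feedback $w=Fx$ with an invariant ellipsoid in $\mathcal S$ of volume at least $(2r)^{-r}e^{-\mathcal E-\Delta}\operatorname{vol}\mathcal S$.*

*Proof.* Take the points of Proposition III.1. Put $v^j=v(s_j)$ and $w_j=s_j^r/W(s_j)$, so that $Av^j+bw_j=s_jv^j$. Define
$$G=\sum_jv^j(v^j)^*,\qquad Q=\operatorname{Re}G,\qquad F=\operatorname{Re}\Big(\sum_jw_j(v^j)^*\Big)Q^{-1}.$$
Concavity of $\log\det$ gives $\det Q\ge\det G=D^2>0$. Moreover,
$$(A+bF)Q+Q(A+bF)^{\rm T}=\sum_j2(\operatorname{Re}s_j)\operatorname{Re}\big(v^j(v^j)^*\big)\prec0 .$$
Thus $A+bF$ is Hurwitz, and $\{x^{\rm T}Q^{-1}x<1/r\}$ is invariant.

This ellipsoid lies in $\mathcal S$ because $Q_{kk}\le rm_k^2$. It contains $Q^{1/2}(-1/r,1/r)^r$, so its volume is at least $(2/r)^rD$. ∎

### B. Recursive Averaging

The factor $(2r)^{-r}$ is too wasteful when the bandwidths are well separated. The next construction adds one level at a time by a moving average. Cascades of moving averages are a known way to generate rest-to-rest trajectories [10]. Here they are applied to a whole set of initial states.

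**Proposition III.3.** *For every box,*
$$L\le\Delta+2(e^2-1)\sum_{j<k}\frac{\omega_j}{\omega_k}\le\Delta+64\,\mathcal E .$$

*Proof.* The second inequality follows from $\kappa(t)\ge2t/\pi^2$. Since $\mathcal K(m)\subset\mathcal K(M)$, we may assume $M=m$. The case $n=1$ has $L=0$, so it suffices to show, for $n\ge2$, that
$$L(m_0,\dots,m_n)\le L(m_0,\dots,m_{n-1})+2(e^2-1)\sum_{j<n}\frac{\omega_j}{\omega_n}. \tag{6}$$

Set $\tau=2/\omega_n$ and
$$\lambda_k=\Big(1+(e^2-1)\frac{\omega_{k+1}}{\omega_n}\Big)^{-1}\quad(0\le k\le n-2),\qquad\lambda_{n-1}=\lambda_{n-2}.$$
The $\lambda_k$ are nonincreasing. Let $\mathcal C$ be the subset of $\hat{\mathcal K}(m_0,\dots,m_{n-1})\times[-m_{n-1},m_{n-1}]$ on which $|x_k|\le\lambda_km_k$ for all $k<n$. Proposition II.1 and repeated use of (B1) give
$$\operatorname{vol}\mathcal C\ge\Big(\prod_k\lambda_k\Big)\operatorname{vol}\mathcal K(m_0,\dots,m_{n-1}).$$

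For $x\in\mathcal C$, take a function $y$ witnessing that $(x_0,\dots,x_{n-2})\in\hat{\mathcal K}(m_0,\dots,m_{n-1})$. Extend it to $t<0$ by $p(t)=\sum_{j<n}x_jt^j/j!$. On $[-\tau,0]$, we have $|p^{(n-1)}|\le m_{n-1}$ and, for $k\le n-2$,
$$|p^{(k)}|\le\lambda_k\sum_{j=k}^{n-1}\frac{m_j\tau^{j-k}}{(j-k)!}\le\lambda_km_k\Big(1+\frac{\omega_{k+1}}{\omega_n}\sum_{i\ge1}\frac{2^i}{i!}\Big)=m_k .$$
Therefore $\tilde y(t)=\tau^{-1}\int_{t-\tau}^ty$ satisfies $|\tilde y^{(k)}|\le m_k$ on $[0,\infty)$ for $k<n$. It also satisfies $|\tilde y^{(n)}|\le2m_{n-1}/\tau=m_n$ almost everywhere.

The initial values $\tilde y^{(k)}(0)=\tau^{-1}\int_{-\tau}^0p^{(k)}$, $k<n$, are the image of $x$ under a fixed unipotent matrix. Hence $\operatorname{vol}\hat{\mathcal K}(m_0,\dots,m_n)\ge\operatorname{vol}\mathcal C$. Proposition II.1 and $\log(1+t)\le t$ now give (6). ∎

### C. Stability Analysis

Although $\rho$ was defined through open-loop inputs, stabilizing feedback approaches it. The proof uses the vertex interpolation of Gutman and Cwikel [11].

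**Proposition III.4.** *For every $\theta<1$, there is a piecewise linear, Lipschitz, exponentially stabilizing feedback $w(x)$ with an invariant polytope in $\mathcal S$ of volume at least $\theta\operatorname{vol}\mathcal K$.*

*Proof.* Fix a smooth probability density $\varphi$ supported in $[0,1]$. Let $\mathcal K_\eta$ be the set of jets of the functions
$$e^{-\eta t}\int y(t+\eta\sigma)\varphi(\sigma)\,d\sigma,\qquad y\text{ safe}.$$
This set is convex, symmetric, and contained in $(1+O(\eta))\mathcal S$. Every point of $\mathcal K$ is a limit of points of $\mathcal K_\eta$ as $\eta\to0$. Convexity therefore gives $\liminf\operatorname{vol}\mathcal K_\eta\ge\operatorname{vol}\mathcal K>0$.

Fix a small $\eta$. The functions above have uniformly bounded derivatives up to order $n+2$, and their states at time $h$ lie in $e^{-\eta h}\mathcal K_\eta$. Thus each $x\in\mathcal K_\eta$ has an input value $w$ with
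$$x+h(Ax+bw)\in\big(e^{-\eta h}+O(h^2)\big)\mathcal K_\eta ,$$
uniformly in $x$. For small $h$, the factor can be written as $\lambda^2$ with $\lambda<1$ as close to one as desired.

Choose a polytope $P$ with $\lambda\mathcal K_\eta\subset P\subset\mathcal K_\eta$. Triangulate its boundary using its vertices, and extend the vertex inputs linearly on each resulting cone. The gauge $\Psi$ of $P$ then satisfies $\Psi(x+h(Ax+bw(x)))\le\lambda\Psi(x)$ for all $x$. By convexity, $\Psi$ decays along solutions at rate at least $(1-\lambda)/h$. Every positive multiple of $P$ is thus invariant, and a multiple with factor $1-O(\eta)$ lies in $\mathcal S$. ∎

## IV. Limits on Every Controller

### A. Time Reversal

Let $J=\operatorname{diag}(1,-1,1,\dots)$ and $\mathcal K_2=\mathcal K\cap J\mathcal K$. If $x\in\mathcal K_2$, join a safe function with jet $x$ to the time reversal of one with jet $Jx$. This shows that $x$ is the jet of some $y\in C^n(\mathbb R)$ with $|y^{(k)}|\le M_k$ on the *whole* line, where Fourier analysis is available.

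The next inequality uses the convolution argument of Rogers and Shephard [12].

**Proposition IV.1.** *We have $\rho^2\le\operatorname{vol}\mathcal K_2/\prod_kM_k$.*

*Proof.* By Fubini's theorem,
$$(\operatorname{vol}\mathcal K)^2=\int\operatorname{vol}\big(\mathcal K\cap(z+J\mathcal K)\big)\,dz .$$
The integrand vanishes outside $2\mathcal S$ and is at most $\operatorname{vol}\mathcal K_2$ by (B2). Divide by $(\operatorname{vol}\mathcal S)^2$. ∎

### B. Trajectories on the Whole Line

**Proposition IV.2.** *Let $p(s)=\sum_{k\le n}p_ks^k$ be a complex polynomial with $|p|\le W$ on the imaginary axis. Then $|\sum_kp_kx_k|\le4r^2$ for all $x\in\mathcal K_2$.*

*Proof.* We first recall the Hankel singular value bound of [13]. If $a$ is rational of degree at most $d$ and $|a|\le1$ on the imaginary axis, then
$$a(i\omega)=\int e^{i\omega t}\,d\nu(t)$$
for a complex measure $\nu$ of total variation at most $2d+1$.

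To see this, split $a$ into its value at infinity and its strictly proper stable and antistable parts. Let the stable part have degree $d_+$ and impulse response $h$. The operator with kernel $h(t+t')$ on $L^2(0,\infty)$ has rank at most $d_+$. Its norm is at most one, since it is a past-to-future compression of the Fourier multiplier $a$. Its singular value decomposition and the Cauchy–Schwarz inequality give $\int_0^\infty|h(2t)|\,dt\le d_+$, that is, $\|h\|_1\le2d_+$. The antistable part is treated by reversing time.

Now define
$$a_k(s)=p(s)\,\frac{(-s)^k/M_k}{\sum_j(-s^2)^j/M_j^2}.$$
On the imaginary axis the denominator is at least $W^2$, so $|a_k|\le1$. Each $a_k$ has degree at most $2n$, and $\sum_ka_k(s)s^k/M_k=p(s)$. Let $\nu_k$ be the corresponding measures. The identity
$$\sum_kp_ky^{(k)}(0)=\sum_k\frac1{M_k}\int y^{(k)}\,d\nu_k$$
holds for $y=e^{i\omega t}$, and hence for Schwartz functions. By cutoff, mollification, and dominated convergence, it holds for every $y\in C^n(\mathbb R)$ whose derivatives of orders $0,\dots,n$ are bounded. For $x\in\mathcal K_2$, the right side has modulus at most $r(4n+1)\le4r^2$. ∎

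Let $D_*$ be the supremum of $D(z_0,\dots,z_n)$ over points of the imaginary axis.

**Proposition IV.3.** *We have $D_*\le(4r)^{2r}e^{-2\mathcal E}\prod_km_k$.*

*Proof.* Fix distinct imaginary points $z_0,\dots,z_n$. Let $t_k=\omega_kT_k$, $1\le k\le n$, where the $T_k$ are independent copies of $T$. Let $B$ be the $r\times r$ matrix with rows
$$\Big(1,\ \frac{t_1}{z_j-t_1},\ \dots,\ \frac{t_n}{z_j-t_n}\Big),\qquad0\le j\le n .$$
Cauchy's determinant formula, with one node sent to infinity, gives
$$|\det B|=\frac{\prod_{j<k}|z_j-z_k|\ \prod_{j<k}|t_j-t_k|\ \prod_k|t_k|}{\prod_{j,k}|z_j-t_k|}.$$
By Proposition II.2,
$$\mathbb E\log|z_j-t_k|=\log\max(|z_j|,\omega_k),\qquad\mathbb E\log|t_k|=\log\omega_k,$$
and, for $j<k$,
$$\mathbb E\log|t_j-t_k|=\log\omega_k+2\kappa(\omega_j/\omega_k).$$
Together with (5), these identities yield
$$\log D(z_0,\dots,z_n)=\sum_k\log m_k-2\mathcal E+\mathbb E\log|\det B| .$$

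The first column of $B$ has Euclidean norm $\sqrt r$. The column containing $t_k$ has norm at most $\big(\sum_j|t_k/(z_j-t_k)|^{1/2}\big)^2$. Hadamard's inequality, Jensen's inequality, and Proposition II.2(3) give
$$\mathbb E\log|\det B|\le\tfrac12\log r+2n\log(4r)\le2r\log(4r).\qquad∎$$

**Proposition IV.4.** *We have $\operatorname{vol}\mathcal K_2\le(32r^2)^rD_*$.*

*Proof.* Choose imaginary points such that $V=[v(z_0)\ \cdots\ v(z_n)]$ has $|\det V|\ge D_*/2$. By Cramer's rule, every entry of $V^{-1}v(s)$ has modulus at most $2$ for imaginary $s$. Apply Proposition IV.2 to the polynomials whose coefficients are the rows of $V^{-1}/2$. This gives $\|V^{-1}x\|_\infty\le8r^2$ on $\mathcal K_2$.

Thus $\mathcal K_2+i\mathcal K_2$ lies in the image under $V$ of the polydisc of radius $16r^2$. Comparing volumes in $\mathbb C^r$ gives $(\operatorname{vol}\mathcal K_2)^2\le D_*^2\,(256\pi r^4)^r$. ∎

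### C. The Volume Formula

**Theorem 1.** *Consider system (1) under Assumption 1. For all $r\ge2$ and all positive bounds,*
$$\mathcal E+\tfrac12\Delta-2r\log(5r)\ \le\ \log\frac1\rho\ \le\ \mathcal E+\Delta+r\log(2r).$$
*In particular, if $M_k^2\le M_{k-1}M_{k+1}$ for $0<k<n$, then $\log(1/\rho)=\mathcal E+O(r\log r)$, uniformly in the bounds.*

*Proof.* The right inequality follows from Proposition III.2. Propositions IV.1, IV.3, and IV.4 give $\rho^2\le(512r^4)^re^{-2\mathcal E-\Delta}$, which implies the left inequality. ∎

The next theorem removes the additive error, at the cost of a constant factor.

**Theorem 2.** *There is an absolute constant $c>0$ such that, under Assumption 1, for all $r\ge2$ and all positive bounds,*
$$c\,(\mathcal E+\Delta)\le\log\frac1\rho\le64\,\mathcal E+\Delta .$$

*Proof.* The upper bound is Proposition III.3. For the lower bound, group the indices $1,\dots,n$ according to $l=\lfloor\log_2\omega_k\rfloor$. A nonempty group is an interval $\{a+1,\dots,b\}$. Both $a$ and $b$ are vertices of the graph of $\log m_k$. Hence $M_a=m_a$, $M_b=m_b$, and $(m_a,\dots,m_b)$ is the largest log-convex minorant of $(M_a,\dots,M_b)$.

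Let $N_l=b-a$, and let $L_l$ and $\Delta_l$ be the loss and defect of this shorter box. Then $\Delta=\sum_l\Delta_l$, and (2) gives $L\ge\sum_lL_l$. Call a group *large* if $N_l\ge2$. The other groups are singletons and have $\Delta_l=0$.

*Large groups.* Within a group, all ratios $\omega_j/\omega_k$ exceed $1/2$. The energy of a large group is therefore at least $\binom{N_l}2/\pi^2\ge N_l^2/40$, and Theorem 1 gives
$$L_l\ge N_l^2/80+\Delta_l/2-C .$$
Choose $k$ with $a<k<b$ that maximizes $M_k/m_k$. Then $\varepsilon_k\ge\omega_k/\omega_{k+1}\ge1/2$, so $L_l\ge1/24$ by (3). The two estimates imply $N_l^2+\Delta_l\le CL_l$. Consequently,
$$\Delta+\sum_{\text{large}}N_l^2\le CL. \tag{7}$$

It remains to prove $\sum_{j<k}\omega_j/\omega_k\le CL$.

*Pairs meeting a large group.* A pair from groups $l\ne l'$ contributes at most $2^{1-|l-l'|}$. Charge it to the group of greater size, breaking ties arbitrarily. Including pairs within one group, the total is at most $5\sum_{\text{large}}N_l^2$, which is bounded by (7).

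*Pairs of singletons.* Distinct singletons lie in distinct dyadic intervals. For a fixed singleton $j$, the sum over singletons $k>j$ is therefore at most $3\omega_j/\omega_{j+1}$.

If $j+1$ begins a large group, then $\omega_j/\omega_{j+1}\le1$. This occurs at most once per large group, so (7) applies. Otherwise $M$ and $m$ agree at $j-1$, $j$, and $j+1$, so $\omega_j/\omega_{j+1}=\varepsilon_j\le1$. By (3), these last ratios sum to at most $24L$. ∎

**Corollary 1** (Cost of keeping half of the box). *Let $r\ge3$, and let $R=(M_n/M_{n-1})/(M_1/M_0)$. If $\rho\ge1/2$, then $R\ge((r-2)/34)^{r-2}$. Conversely, some box with $R=(40r)^{r-2}$ has $\rho\ge1/2$.*

*Proof.* If $\rho\ge1/2$, then (2) and Section II-C give $\varepsilon_k\le8$ for all $k$. Thus (3) gives $\sum_k\varepsilon_k\le48\log2<34$. Since $1/R=\prod_k\varepsilon_k$, the arithmetic–geometric mean inequality proves the first claim.

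For the second, take every $\varepsilon_k=1/(40r)$. Then $\Delta=0$ and $\sum_{j<k}\omega_j/\omega_k\le1/40$, so Proposition III.3 gives $L<1/3$. ∎

**Remark 2.** Suppose that the bounds are log-convex and $\omega_n/\omega_1$ grows at most polynomially in $r$. There are then $O(\log r)$ dyadic groups, so $\mathcal E$ is at least of order $r^2/\log r$. Theorem 1 gives $L/\mathcal E\to1$. For bounds that are not log-convex, it locates the leading term only within a factor of two.

## V. Application to Equal Bounds

For equal bounds, $\mathcal E=\gamma n(n-1)$ and $\Delta=0$. In this case the logarithmic factor in the error of Theorem 1 can be removed.

**Theorem 3.** *Under Assumption 1, let $M_k=M_0\omega^k$ for some $\omega>0$. There is an absolute constant $C$ such that, for all $r\ge2$,*
$$e^{-\gamma r^2-Cr}\le\rho\le5^re^{-\gamma(r-1)^2},\qquad\gamma=\frac{7\zeta(3)}{8\pi^2}.$$

*Proof.* Rescaling time and amplitude reduces the claim to $M_k=1$. The lower bound is proved in Appendix B.

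For the upper bound, take $y\in C^n(\mathbb R)$ with $|y^{(k)}|\le1$ for $k\le n$. Let $\chi(t)=\sin(t/n)/(t/n)$. Its spectrum lies in $[-1/n,1/n]$, so $\|\chi^{(j)}\|_2\le n^{-j}\sqrt{\pi n}$. By the Leibniz rule, $\tilde y=\chi y$ satisfies
$$\|\tilde y\|_2^2+\|\tilde y^{(n)}\|_2^2\le(1+e^2)\pi n .$$
By Fourier inversion and the Cauchy–Schwarz inequality, $\tilde x=(\tilde y(0),\dots,\tilde y^{(n-1)}(0))$ lies in the ellipsoid $\tilde x^{\rm T}H^{-1}\tilde x\le(1+e^2)\pi n$, where $H$ is the real matrix
$$H_{jk}=\frac1{2\pi}\int_{\mathbb R}\frac{(i\xi)^j(-i\xi)^k}{1+\xi^{2n}}\,d\xi,\qquad0\le j,k<n .$$
The vector $\tilde x$ is a fixed unipotent image of $(y(0),\dots,y^{(n-1)}(0))$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$, and $2\pi^2e(1+e^2)<22^2$. Since also $|x_n|\le1$ on $\mathcal K_2$,
$$\operatorname{vol}\mathcal K_2\le2\cdot22^n\sqrt{\det H}. \tag{8}$$

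To evaluate $\det H$, let
$$\theta_j=-\frac\pi2+\frac{\pi(j-1/2)}n,\qquad\lambda_j=e^{i\theta_j},\qquad q(s)=\prod_{j=1}^n(s+\lambda_j).$$
This Butterworth polynomial satisfies $|q(i\xi)|^2=1+\xi^{2n}$. In the inner product defining $H$, the polynomials $q(s)/(s+\lambda_j)$ have Gram matrix $[1/(\lambda_j+\bar\lambda_k)]$. Their coefficient matrix has determinant of modulus $\prod_{j<k}|\lambda_j-\lambda_k|$. Cauchy's formula therefore gives
$$-\log\det H=\sum_{j,k}\log|\lambda_j+\bar\lambda_k|=\sum_{j,k}\log\Big(2\cos\frac{\theta_j+\theta_k}2\Big).$$

The function $\log\big(2\cos\frac{\theta+\theta'}2\big)$ is concave on $(-\pi/2,\pi/2)^2$. The midpoint sum above is thus at least $n^2$ times its mean over that square. Expanding it as $\sum_{l\ge1}(-1)^{l+1}l^{-1}\cos l(\theta+\theta')$ shows that the mean equals
$$\frac4{\pi^2}\sum_{l\text{ odd}}l^{-3}=4\gamma .$$
Hence $\det H\le e^{-4\gamma n^2}$. Proposition IV.1 and (8) give $\rho\le\sqrt2\,22^{n/2}e^{-\gamma n^2}\le5^re^{-\gamma n^2}$. ∎

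**Remark 3.** The lower-order constants have not been optimized. The upper bound in Theorem 3 falls below one at $r=18$. For small orders, (3) is more informative.

## VI. Conclusions

For integrator chains with a bound on every state, the whole-box invariance obtained in [1] is particular to two levels. At higher relative degree, each pair of bandwidths contributes to the loss in log-volume, even when the input is unrestricted. This loss was determined up to absolute constant factors for all symmetric boxes, and up to an additive $O(r\log r)$ for log-convex bounds. For equal bounds, the best safe fraction is $\exp(-\gamma r^2+O(r))$. The exact leading term for bounds that are not log-convex remains open.

## Appendix A. Proof of Proposition II.2

The Poisson formula states that $\mathbb E\log|z-Y|=\log|z+i|$ for $\operatorname{Im}z\ge0$. It follows that, for $\operatorname{Re}s\le0$,
$$\mathbb E\big[\log|s-T|\ \big|\ \theta\big]=\log\big|s-|\cos\theta|-i\sin\theta\big| .$$
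The right side equals $\log|s-e^{i\theta}|$ if $\cos\theta>0$ or $\operatorname{Re}s=0$. The mean of $\log|s-e^{i\theta}|$ over $\theta$ is $\log\max(|s|,1)$. Scaling proves part 1.

Averaging the Cauchy densities shows that $T/i$ has density
$$\frac1{\pi^2}\int_{-1}^1\frac{d\sigma}{1+y^2-2y\sigma}=\frac1{\pi^2y}\log\Big|\frac{1+y}{1-y}\Big| .$$
Thus $X$ has the even density
$$\frac4{\pi^2}\sum_{l\text{ odd}}\frac{e^{-l|x|}}l ,$$
which decreases in $|x|$. Termwise integration gives $\mathbb E(X-a)_+=2\kappa(e^{-a})$ for $a\ge0$. The variable $|Z|$ equals $1$ with probability $1/2$ and otherwise has the law of $|T|$. This proves part 2.

The same density gives $\mathbb P(X>a)\le e^{-a}/2$ for $a\ge0$, and
$$\mathbb E|X|^{-1/2}=8\pi^{-3/2}\sum_{l\text{ odd}}l^{-3/2}\le16\pi^{-3/2}<3 .$$
For $s\ne0$, put $a=\log|s|$. Then
$$|T/(s-T)|^{1/2}\le|1-e^{a-X}|^{-1/2}\le1+|X-a|^{-1/2}.$$
Since the density is even and decreasing in $|x|$, the expectation of the last term is largest at $a=0$. The case $s=0$ is immediate. This proves part 3. ∎

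## Appendix B. The Lower Bound in Theorem 3

Here $W(s)=\max(1,|s|)^n$. Let $\mu$ be the law of $Z$, and let $G=\int v(s)v(s)^*\,d\mu(s)$. We construct a Gaussian jet that has a small density and lies in $\mathcal K$ with probability at least $e^{-Cr}$.

**Step 1: $\log\det G\ge-2\gamma r^2-Cr$.** The support of $\mu$ consists of a semicircle and a line. Both have finite length in the chordal metric
$$\frac{|s-s'|}{\sqrt{(1+|s|^2)(1+|s'|^2)}} .$$
Traverse them in succession and cut them into $r$ pieces of equal mass. This gives $\mu=r^{-1}\sum_j\mu_j$, with probability measures $\mu_j$. All pieces but at most one are arcs, so their chordal diameters $d_j$ satisfy $\sum_jd_j\le C$.

Write $I(\nu)=\iint\log|s-s'|\,d\nu\,d\nu$. By the arithmetic–geometric mean inequality,
$$\sum_jI(\mu_j)\le\sum_j\log d_j+r\int\log(1+|s|^2)\,d\mu\le-r\log r+Cr .$$

The integral form of the Cauchy–Binet formula gives
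$$\det G=\frac1{r!}\int D^2\,d\mu^{\otimes r}\ge r^{-r}\int D^2\,d\mu_0\cdots d\mu_n .$$
By Proposition II.2, $I(\mu)=\int\log\max(1,|s|)\,d\mu=2\gamma$. Jensen's inequality now yields
$$\log\det G\ge-r\log r+2\gamma r^2-\sum_jI(\mu_j)-4\gamma nr\ge-2\gamma r^2-Cr .$$

**Step 2: a covering estimate.** For $0\le k\le n$ and $t\ge0$, define
$$\phi_{k,t}(s)=\frac{s^ke^{(s-1/r)t}}{W(s)}\in L^2(\mu),\qquad k'=\min(k,n-k).$$
These functions have norm at most one. On the semicircle, $\int e^{2t\operatorname{Re}s}\,d\mu\le C/(1+t)$. On the axis, $|s|^k/W(s)\le e^{-k'|\log|s||}$. Using $e^{-a}\le a^{-1/2}$ for $a>0$ and Proposition II.2(3), we obtain
$$\|\phi_{k,t}\|^2\le Ce^{-2t/r}\big((1+t)^{-1}+(1+k')^{-1/2}\big).$$
The tail bound in the same proposition gives
$$\|\phi_{k,t}-\phi_{k,t'}\|^2\le\mathbb E\min\big(4,(1+|Z|)^2|t-t'|^2\big)\le C|t-t'| .$$

Let $0<\eta\le1$. If $\|\phi_{k,t}\|>\eta$, then either $t\le C\eta^{-2}$, or both $k'\le C\eta^{-4}$ and $t\le r\log(C/\eta)$. These pairs $(k,t)$ lie in $r$ time intervals of total length at most $Cr\eta^{-5}$. Taking a grid of spacing $c\eta^2$ shows that $\Phi=\{\phi_{k,t}\}\cup\{0\}$ has an $\eta$-net of size at most $Cr\eta^{-7}$.

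**Step 3: a Gaussian trajectory.** Regard $L^2(\mu;\mathbb C)$ as a real Hilbert space. Let $h$ be a standard Gaussian vector in a finite-dimensional subspace of compactly supported functions, and set
$$\xi(\phi)=\operatorname{Re}\int h\phi\,d\mu,\qquad y(t)=\operatorname{Re}\int\frac{h(s)e^{st}}{W(s)}\,d\mu(s).$$
Then $y$ is smooth, $\xi(\phi_{k,t})=e^{-t/r}y^{(k)}(t)$, and $\xi(\phi)$ has standard deviation at most $\|\phi\|$.

Along an increasing sequence of such subspaces with dense union, the covariance $Q$ of the jet of $y$ tends to $\operatorname{Re}G$. Since $\det\operatorname{Re}G\ge\det G$, we may fix the subspace so that $\det Q\ge\frac12\det G$.

We now use the chaining argument for small-ball probabilities of Talagrand [14]. It rests on Šidák's inequality [15]: centered jointly Gaussian variables satisfy
$$\mathbb P\big(|\xi_i|\le a_i\text{ for all }i\big)\ge\prod_i\mathbb P(|\xi_i|\le a_i).$$

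Take $2^{-l}$-nets of $\Phi$ from Step 2, with $\{0\}$ at level zero. Link each point at level $l\ge1$ to a point at level $l-1$ within distance $2^{1-l}$. Require the increment of $\xi$ along every such link to be at most $2^{-l/2}/8$ in modulus. With $N$ a standard normal variable, this event has probability at least
$$\prod_{l\ge1}\mathbb P\big(|N|\le2^{l/2}/16\big)^{Cr2^{7l}}\ge e^{-Cr}.$$

On this event, $|\xi|\le\sum_{l\ge1}2^{-l/2}/8<1/3$ on every net. By continuity, $|\xi|\le1/3$ on $\Phi$. The Leibniz rule then gives
$$\big|(e^{-t/r}y)^{(k)}\big|\le\frac{(1+1/r)^k}{3}<1\qquad(0\le k\le n,\ t\ge0).$$
Thus $e^{-t/r}y$ is safe. Its jet is a unipotent image of the jet of $y$, so its probability density is at most $(\det Q)^{-1/2}$. Consequently,
$$\operatorname{vol}\mathcal K\ge e^{-Cr}\sqrt{\det Q}\ge e^{-\gamma r^2-Cr}.$$
Division by $\operatorname{vol}\mathcal S=2^r$ completes the proof. ∎
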